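# Regular Sum-Based Semantics Diverge on Random Debates of Large Indegree, Even After Continuization

Claude

*Autonomous unpublished manuscript*

## Abstract

Modular semantics for weighted bipolar argumentation can diverge on cyclic graphs. The standard remedy replaces their discrete updates by continuous ones, and it is supported by experiments on large random graphs. We prove that this remedy fails on random graphs once the indegree exceeds a constant. In our model, each of $n$ claims is attacked or supported by $d$ random claims, with both polarities equally likely. Each claim also has one piece of evidence with one objection, and all weights are uniform. We consider sum-based semantics with a regular, piecewise analytic influence function, including the quadratic energy, Euler-based and MLP-based semantics. For every sufficiently large fixed $d$, with probability tending to one, every fixed point has linearly many unstable directions and the strength values do not converge. This holds for the discrete model, for every fixed step size in $(0,1]$ and for the continuous model. For the quadratic energy model with large conservativeness $\kappa$, divergence occurs whenever $d\ge t\kappa^2$, for any fixed $t$ above an explicit constant $t^*\approx 41$.

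## 1 Introduction

Weighted bipolar argumentation frameworks evaluate an argument from its initial weight and the strength of its attackers and supporters. *Modular semantics* [16] do this by repeatedly aggregating the strength of the parents and adjusting the weight. In cyclic graphs the process may not converge, and the semantics is then undefined.

Potyka [20] derived convergence guarantees from the contraction principle and observed that they require conservative semantics, which can hardly move the initial weights. He proposed to avoid this tradeoff by *continuization*, which keeps the fixed-point equations and replaces the iteration by a differential equation. The continuous quadratic energy model converged in experiments on thousands of large random graphs [18], and it was suggested that it always converges [19]. Recent work still reports that continuization resolves all known cases of divergence [26].

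A specially constructed counterexample would say little about the practical value of the proposal. The more important question is whether continuization removes the tradeoff on *typical* graphs. We show that it does not. We study *random debates* with $n$ claims, $d$ random attacks and supports per claim, and a private chain of two arguments below each claim (Definition 2.2). For every *regular* sum-based semantics (Definition 2.1) and every sufficiently large fixed $d$, the following hold with probability tending to one as $n\to\infty$.

1. The strength values do not converge from the initial weights. This is true for the discrete model, for each fixed step size in $(0,1]$ and for the continuous model (Theorem 5.3).
2. Every fixed point has linearly many unstable directions (Theorem 4.5). No fixed linear multistep rule, such as averaging or momentum, stabilizes any fixed point (Corollary 4.6).

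Both results follow from an explicit criterion that does not involve the update rule. For the quadratic energy model with conservativeness $\kappa\to\infty$, the criterion is met beyond $d\approx41\kappa^2$. Below this value, the discrete iteration already settles in an approximate sense (Proposition 6.1). This suggests why experiments at moderate indegree show no divergence.

The main difficulty is that there may be exponentially many fixed points, all depending on the graph, and we must control each of them. We do so by proving that every fixed point has an exponentially large Jacobian determinant. In a graph with few short cycles, this is incompatible with stability.

## 2 Random BAGs and Regular Semantics

A *weighted bipolar argumentation graph (BAG)* consists of finitely many arguments with weights $w_i\in[0,1]$, an attack relation and a support relation. A *sum-based* modular semantics is given by an influence function $\varphi:[0,1]\times\mathbb R\to[0,1]$. Its update function is

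$$f_S(s)_i=\varphi\Big(w_i,\ \sum_{j\text{ supports }i}s_j-\sum_{j\text{ attacks }i}s_j\Big).$$

The model with *step size* $\delta\in(0,1]$ is $s^{k+1}=s^k+\delta(f_S(s^k)-s^k)$. The *discrete model* is the case $\delta=1$, and the *continuous model* is $\dot s=f_S(s)-s$. All models start at the initial weights [20]. We write $\varphi_w,\varphi_a$ for the partial derivatives of $\varphi(w,a)$.

**Definition 2.1 (Regular Semantics).** A sum-based semantics is *regular* if the following hold.

1. $\varphi$ is $C^1$, with $\varphi(w,0)=w$, $\varphi_w>0$ and $0\le\varphi_a\le1$.
2. There are *branches* $\varphi^+,\varphi^-:[0,1]\times\mathbb R\to[0,1]$, real-analytic on a neighbourhood of their domain, with $\varphi=\varphi^+$ for $a\ge0$ and $\varphi=\varphi^-$ for $a\le0$.
3. For $0<w<1$, the derivatives $\varphi^\pm_a(w,a)$ are nonzero for $a\neq0$ and tend to $0$ as $a\to+\infty$.

Differentiation shows that the semantics in Table 1 are regular.

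| Semantics | Branches |
|---|---|
| Quadratic energy QE($\kappa$), $\kappa\ge1$ [18, 20] | $\varphi^+=w+(1-w)\frac{a^2}{\kappa^2+a^2}$, $\quad\varphi^-=w-w\frac{a^2}{\kappa^2+a^2}$ |
| Euler-based [4] | $\varphi^\pm=1-\frac{1-w^2}{1+we^a}$ |
| MLP-based [21] | $\varphi^\pm=\frac{we^a}{1-w+we^a}$ |

*Table 1: Regular semantics from the literature.*

**Definition 2.2 (Random Debate).** The random BAG $\mathbf A(n,d)$ has *claims* $1,\dots,n$. Claim $i$ is supported by its *evidence* $e_i$, which is attacked by its *objection* $o_i$. In addition, each claim has $d$ distinct other claims as parents, chosen uniformly. Each of these edges is an attack or a support with probability $1/2$. All $3n$ weights are uniform in $[0,1]$, and all choices are independent.

From now on we fix a regular semantics and $d\ge2$. *With high probability* means with probability tending to $1$ as $n\to\infty$.

In the proofs, the parents $\pi_{i1},\dots,\pi_{id}$ of claim $i$ are independent and uniform in $\{1,\dots,n\}$, with independent fair signs $S_{ik}=\pm1$. The probability of having no loops and no repeated parents tends to $e^{-d(d+1)/2}>0$. Hence statements that hold with high probability transfer to $\mathbf A(n,d)$.

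Define the matrix $G$ by $(Gx)_i=\sum_kS_{ik}x_{\pi_{ik}}$, and let $w$ be the vector of weights of the claims. The limiting strength of $e_i$ is $c_i=\varphi(w_{e_i},-w_{o_i})$. Fixed points of $f_S$ correspond to the solutions $h$ of

$$h=c+G\varphi(w,h),\tag{1}$$

where $\varphi$ acts componentwise and $h_i$ is the aggregate at claim $i$. Every solution satisfies $(w_i,h_i)\in Q:=[0,1]\times[-d,d+1]$. We put

$$D=\operatorname{diag}(\varphi_a(w_i,h_i)),\qquad J=DG,\qquad\Delta=\det(\mathrm{Id}-J).$$

The Jacobian of $f_S$ at the fixed point has the eigenvalues of $J$ together with zeros.

**Lemma 2.3.**

1. The $c_i$ have a bounded, upper semicontinuous density $\rho$ that is positive on $(0,1)$ and vanishes outside $[0,1]$.
2. The image of Lebesgue measure on $Q$ under $\varphi_a$ has a density, and $\sup_t\int_Q|\varphi_a-t|^{-2\beta}<\infty$ for some $\beta\in(0,1)$.

*Proof.* 1. Given $w_{o_i}=u$, the density of $c_i$ is $1/\varphi_w$, evaluated at the preimage, on the closed interval $\varphi([0,1],-u)$. These densities are uniformly bounded and upper semicontinuous. By Fatou's lemma, so is their average. Each point of $(0,1)$ lies in the interval for all small $u$.

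2. On each of the parts $a\ge0$ and $a\le0$ of $Q$, the function $\varphi_a$ is analytic and nonconstant. Its gradient vanishes only on a null set, which gives the density. At every point, some directional derivative of some order $j\ge1$ is nonzero. The standard sublevel estimate says that $|f^{(j)}|\ge1$ on an interval implies $|\{|f|\le u\}|\le C_ju^{1/j}$. By compactness, $\{|\varphi_a-t|\le u\}$ has area $O(u^{1/j_0})$ for some $j_0$, uniformly in $t$. Take $2\beta<1/j_0$. ∎

## 3 Profiles and Amplification

Locally, a random debate looks like a tree. We therefore first describe how strength values and small perturbations propagate along a tree. In what follows, $W$ is uniform in $[0,1]$, $C$ has density $\rho$, the $S_k$ are fair signs, and $\xi$ has density $\psi(u)=\max\{0,1-|u|\}$. All these variables are independent of each other and of the parents' values.

**Definition 3.1 (Amplification).** A law $\mu$ on $[0,1]$ is a *profile* if $\varphi(W,H)$ has law $\mu$, where $H=C+\sum_{k=1}^dS_kX_k$ and the $X_k$ are independent with law $\mu$. Let $H_x$ be $H$ with $X_1$ replaced by $x$. The *amplification* $\gamma(\mu)$ is the spectral radius of the operator

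$$(Kf)(x)=d\;\mathbb E\big[\varphi_a(W,H_x)^2f(\varphi(W,H_x))\big]$$

on the continuous functions on $[0,1]$. We call $d$ *supercritical* if $\gamma(\mu)>1$ for every profile $\mu$.

Intuitively, $\gamma$ is the factor by which the variance of a small random perturbation grows from one generation to the next. Since $K$ is positive, $\gamma(\mu)\ge\min_x(K1)(x)$.

**Proposition 3.2.** For every regular semantics, all sufficiently large $d$ are supercritical.

*Proof.* Let $1\le L\le\sqrt d$ and let $Y$ be a sum of at most $d$ of the terms $S_kX_k$. Then

$$\mathbb P(|Y|\le2L)\ge L/(9\sqrt d).\tag{2}$$

Indeed, up to one term, $Y$ is a difference $U-U'$ of two independent copies of a sum $U$. By Chebyshev's inequality, $\mathbb P(|U|\le2\sqrt d)\ge3/4$. Cover this range by at most $5\sqrt d/L$ disjoint intervals of length $L$. By Cauchy–Schwarz, $U$ and $U'$ fall into the same interval with probability at least $\frac9{16}\cdot\frac L{5\sqrt d}$. This proves (2).

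The function $A\mapsto\mathbb E\,\varphi_a(W,C+A)^2$ has a positive minimum $c_\varphi$ on $[-3,3]$, which does not depend on $d$. Taking $L=1$ gives $K1\ge c_\varphi\sqrt d/9$. ∎

The next proposition says that a supercritical tree has no nonzero stationary linear response. We need this without any moment assumption.

**Proposition 3.3.** Let $d$ be supercritical and $\theta\ge0$. Let $(X_k,V_k)$ be independent copies of a random pair $(X,V)\in[0,1]\times\mathbb R$. Put $A=\sum_kS_kX_k$, $B=\sum_kS_kV_k$ and $H=C+A$. If

$$(X',V')=\big(\varphi(W,H),\ \varphi_a(W,H)B+\theta\xi\big)$$

has the same law as $(X,V)$, then $V=0$ almost surely.

*Proof.* The law $\mu$ of $X$ is a profile. It has no atoms because $\varphi_w>0$.

*A positive eigenfunction.* Signs can always be chosen greedily so that $|A|\le\max_kX_k$. Hence $A\in(-1,0)$ with positive probability, and $H$ has a positive density near $0$. Since $\varphi(w,0)=w$, the support of $\mu$ is $[0,1]$. It follows that $A$ has support $[-d,d]$ and that each $H_x$ has a positive density near $0$. Therefore $Kf>0$ everywhere for every continuous $f\ge0$ with $f\ne0$.

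Continuity of translations of $\rho$ in $L^1$ and the Arzelà–Ascoli theorem show that $K$ is compact. By the Krein–Rutman theorem, $Kf=\gamma f$ for some nonzero continuous $f\ge0$, where $\gamma=\gamma(\mu)>1$. Thus $\min f>0$.

*$V$ is a function of $X$.* Let $\chi_x$ be the characteristic function of $V$ given $X=x$, and put

$$q_t(x)=\inf_{0<s\le1}\frac{1-|\chi_x(st)|}{s^2}\in[0,1].$$

Write $D=\varphi_a(W,H)\in[0,1]$. Conditioning on $W$, $C$, the $S_k$ and the $X_k$ gives

$$|\chi_{X'}(st)|\le\mathbb E\Big[\prod_k\big(1-s^2D^2q_t(X_k)\big)\,\Big|\,X'\Big].$$

Bonferroni's inequality and an infimum over rational $s$ yield

$$q_t(X')\ge\mathbb E\Big[D^2\sum_kq_t(X_k)-\sum_{k<l}q_t(X_k)q_t(X_l)\,\Big|\,X'\Big].$$

Multiply by $f(X')$ and take expectations. With $\bar q_t=\mathbb E\,q_t(X)$ we obtain

$$(\gamma-1)(\min f)\,\bar q_t\le d^2(\max f)\,\bar q_t^{\,2}.$$

But $\bar q_t\le\mathbb E(1-|\chi_X(t)|)\to0$ as $t\to0$. So $\bar q_t=0$ for all small $t$. For a nondegenerate law, $1-|\chi(u)|$ is at least a positive multiple of $u^2$ near $0$. Hence almost all the conditional laws are degenerate.

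*$V$ vanishes.* Now $V'$ is a function of $X'$. Since $\xi$ is independent of $(X',DB)$, we have $\theta=0$. As $D>0$ almost surely, $B$ is a function of $(W,H)$. Since $W$ is independent of $(H,B)$, we can fix a typical value of $W$ and obtain $B=g(C+A)$ for some measurable $g$.

Thus, for almost every $(A,B)$, the function $g$ equals $B$ Lebesgue-almost everywhere on $(A,A+1)$. These values of $A$ are dense in $[-d,d]$, so the intervals overlap and $B$ is constant. By symmetry $B=0$, and so $V=0$. ∎

## 4 Instability of Fixed Points

We now pass from trees to the random graph. The *type* of a word is the empirical distribution of its letters. Distances between laws are total variation distances. We use the following form of the method of types [8].

**Lemma 4.1.** Let $\mathcal Z$ be a set of words of length $n$ with at most $N$ different types. For each $z\in\mathcal Z$, let $q_z$ be a measure on the alphabet of mass at most $M$, whose normalization has distance at least $u\ge0$ from the type of $z$. Then

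$$\sum_{z\in\mathcal Z}\prod_iq_z(z_i)\le NM^ne^{-2u^2n}.$$

*Proof.* Suppose that $z$ has type $\nu$, with entropy $\mathrm H(\nu)$, and let $\bar q_z$ be the normalization of $q_z$. The product is at most $M^n\exp(-n\mathrm H(\nu)-n\mathrm{KL}(\nu\|\bar q_z))$. At most $e^{n\mathrm H(\nu)}$ words have type $\nu$. Apply Pinsker's inequality. ∎

For a set $T$ of claims, let $\mathrm{Ch}(T)$ be the set of claims that have a parent in $T$.

**Lemma 4.2.** For every $\varepsilon\in(0,\frac12)$ there is an $\varepsilon'>0$ such that, with high probability, $|T\,\triangle\,\mathrm{Ch}(T)|\ge2\varepsilon'n$ for all $T$ with $\varepsilon n\le|T|\le(1-\varepsilon)n$.

*Proof.* If $|T|=tn$, then each claim lies in $\mathrm{Ch}(T)$ independently with probability $t'=1-(1-t)^d$. We have $t'-t\ge\varepsilon/2$ and $t',1-t'\ge\varepsilon^d$. By Lemma 4.1,

$$\sum_T\mathbb P(\mathrm{Ch}(T)=T)\le(n+1)e^{-\varepsilon^2n/2}.$$

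Allowing $2\varepsilon'n$ discrepancies multiplies this bound by at most $\varepsilon^{-2d\varepsilon'n}\sum_{j\le2\varepsilon'n}\binom nj$. For small $\varepsilon'$ the product tends to $0$. ∎

### 4.1 Discretization

Let $1/\eta$ be an integer and partition $Q$ into *squares* $\sigma$ of side $\eta$. Let $(w_\sigma,h_\sigma)$ be the centre of $\sigma$, and put $x_\sigma=\varphi(w_\sigma,h_\sigma)$. For each square, choose a law $\tilde g_\sigma$ supported in the closure of the interval $\varphi_a(\sigma)$.

For $0<\zeta\le1$, partition $\mathbb R$ into *cells*. These are the intervals on which the sign is fixed and $\log(1+|v|)\in[\ell,\ell+\zeta)$. Here $\ell\in\{0,\zeta,2\zeta,\dots\}$ is the *level* of the cell. A cell $m$ of level $\ell$ has length $|m|=(e^\zeta-1)e^\ell$.

Given a random pair $(\sigma,v)$, take $d$ independent copies and put $A=\sum_kS_kx_{\sigma_k}$ and $B=\sum_kS_kv_k$. The *successor* $(\sigma',v')$ consists of the square $\sigma'$ containing $(W,C+A)$ and of $v'=\tilde DB+\xi$, where $\tilde D$ is drawn from $\tilde g_{\sigma'}$.

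**Lemma 4.3.** If $d$ is supercritical, there is a $\tau\in(0,1]$ with the following property. For all $\eta,\zeta\le\tau$, all choices of the $\tilde g_\sigma$ and every law of $(\sigma,v)$, the laws of $(\sigma,\mathrm{cell}(v))$ and $(\sigma',\mathrm{cell}(v'))$ have distance at least $\tau$.

*Proof.* Otherwise there is a sequence along which $\eta$, $\zeta$ and the distance tend to $0$. We can then couple the two pairs so that, with probability tending to $1$, they have the same square and $|v-v'|\le(e^\zeta-1)(1+|v|)$.

Fix $p_0\in(0,\frac12]$ with $d(1-p_0)^{d-1}>1$. Choose $t$ with $\mathbb P(|v|>t)\le p_0\le\mathbb P(|v|\ge t)$. The density of $v'$ is at most $1$, so $t$ stays bounded away from $0$. Along a subsequence, $1/t\to\theta<\infty$, and $(x_\sigma,v/t)$ converges in law to some $(X,V)$ on $[0,1]\times[-\infty,\infty]$. The pair $(x_{\sigma'},v'/t)$ has the same limit. Moreover, $x_{\sigma'}-\varphi(W,C+A)$ and $\tilde D-\varphi_a(W,C+A)$ tend to $0$ uniformly.

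Let $p=\mathbb P(|V|=\infty)\le\mathbb P(|V|>1)\le p_0$. The limiting slope is almost surely positive. So the limiting successor is infinite whenever exactly one of its parents is. Hence $p\ge dp(1-p)^{d-1}$, which forces $p=0$.

The pair $(X,V)$ therefore satisfies the hypothesis of Proposition 3.3, and $V=0$. This contradicts $\mathbb P(|V|\ge1)\ge p_0$. ∎

### 4.2 Determinants

The next theorem is the core of the paper. We count the fixed points with small determinant and attach to each a linear response vector $v$. The empirical law of strengths and responses would have to reproduce itself, which is exponentially unlikely by Lemma 4.3.

**Theorem 4.4 (Large Determinants).** Let the semantics be regular and let $d$ be supercritical. There is a $b>0$ such that, with high probability, every fixed point on $\mathbf A(n,d)$ satisfies $|\Delta|>e^{bn}$.

*Proof.* Let $b=\beta\tau^2/8$, with $\beta$ from Lemma 2.3 and $\tau$ from Lemma 4.3. Let $N$ be the number of solutions of (1) with $|\Delta|\le e^{bn}$. Let $\mathcal G$ be the event of Lemma 4.2, for an $\varepsilon$ that is chosen in Step 4. No earlier choice depends on $\varepsilon$. It suffices to prove that $\mathbb E[N1_{\mathcal G}]\to0$. All constants are independent of $n$, and $n$ is large.

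**Step 1: Counting fixed points.** For fixed $G$ and $w$, the map $h\mapsto h-G\varphi(w,h)$ has Jacobian determinant $\Delta$. The area formula gives the Kac–Rice identity

$$\mathbb E[N1_{\mathcal G}]=\mathbb E_G\,1_{\mathcal G}\int_{Q^n}|\Delta|\,1\{|\Delta|\le e^{bn}\}\prod_i\rho\big(h_i-(G\varphi(w,h))_i\big)\,dw\,dh.$$

Suppose that $(w_i,h_i)\in\sigma_i$ for all $i$, and put $A_i=\sum_kS_{ik}x_{\sigma_{\pi_{ik}}}$. The argument of $\rho$ is then within $\Lambda\eta$ of $h_{\sigma_i}-A_i$, for a constant $\Lambda\ge1$ independent of $\eta$. Define

$$r(\sigma|A)=\eta^2\sup\{\rho(u):|u-h_\sigma+A|\le\Lambda\eta\}.$$

Then $r(\sigma|A)\ge\mathbb P((W,C+A)\in\sigma)$. Also $\sum_\sigma r(\sigma|A)\le\int\sup_{|u'-u|\le2\Lambda\eta}\rho(u')\,du$, which tends to $1$ as $\eta\to0$ by Lemma 2.3. Fix $\eta\le\tau$ so that this bound is at most $e^{b/2}$.

Let $g_\sigma$ be the density of $\varphi_a$ at a uniform point of $\sigma$. Then

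$$\mathbb E[N1_{\mathcal G}]\le e^{bn}\sum_{\sigma_1,\dots,\sigma_n}\mathbb E_G\Big[1_{\mathcal G}\prod_ir(\sigma_i|A_i)\ \mathbb P_D(|\Delta|\le e^{bn})\Big],\tag{3}$$

where the diagonal entries $D_i$ are now independent with densities $g_{\sigma_i}$. The rows of $G$ are independent, and there are only polynomially many types. So Lemma 4.1 gives

$$\sum_{\sigma_1,\dots,\sigma_n}\mathbb E_G\prod_ir(\sigma_i|A_i)\le e^{bn}.\tag{4}$$

**Step 2: Smoothing the slopes.** Choose each $\tilde g_\sigma$ to be a continuous probability density that is close to $g_\sigma$ in $L^1$. Independently for each $i$, couple $D_i$ maximally with a variable $\tilde D_i$ of density $\tilde g_{\sigma_i}$, taking the two to be independent on the event that they differ. Put $\tilde\Delta=\det(\mathrm{Id}-\tilde DG)$.

The determinant is affine in each slope and equals $1$ at $D=0$. In particular, all determinants in this step are almost surely nonzero. Replace $D_i$ by $\tilde D_i$ for $i=1,\dots,n$ in turn. The $i$-th replacement multiplies the $\beta$-th power of the modulus by at most

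$$1+1\{D_i\ne\tilde D_i\}\,|D_i-t_i|^{-\beta}.$$

Here $t_i$ is the root of the affine function, and the factor is $1$ if that function is constant. The root depends only on $G$, on the $\tilde D_j$ with $j<i$ and on the $D_j$ with $j>i$. Condition on $\tilde D$ and on the set of indices at which the slopes differ, and integrate out $D_1,D_2,\dots$ in this order. Averaging over that set gives

$$\mathbb E|\tilde\Delta/\Delta|^\beta\le\Big(1+\max_\sigma\sup_t\int(g_\sigma-\tilde g_\sigma)^+(u)\,|u-t|^{-\beta}du\Big)^n.$$

By Cauchy–Schwarz and Lemma 2.3, we can fix the $\tilde g_\sigma$ so that this is at most $e^{bn}$. Replacing the $\tilde D_i$ by $0$ in the same way gives $\mathbb E|\tilde\Delta|^{-\beta}\le C_0^n$ for a constant $C_0$.

By Markov's inequality, each of the events $|\tilde\Delta/\Delta|\ge e^{\tau^2n/2}$ and $|\tilde\Delta|\le e^{-C_1n}$ has probability at most $e^{-3bn}$, for a suitable constant $C_1$. Hence

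$$\mathbb P_D(|\Delta|\le e^{bn})\le2e^{-3bn}+\mathbb P\big(e^{-C_1n}\le|\tilde\Delta|\le e^{(b+\tau^2/2)n}\big).\tag{5}$$

**Step 3: Attaching a response.** For $v\in\mathbb R^n$ put $B_i=(Gv)_i$. A linear change of variables gives

$$\int\prod_i\psi(v_i-\tilde D_iB_i)\,dv=1/|\tilde\Delta|.$$

The cofactors of $\mathrm{Id}-\tilde DG$ are at most $(d+1)^n$ in modulus. So if $|\tilde\Delta|\ge e^{-C_1n}$, the integrand is supported in $\|v\|_\infty\le e^{C_2n}$ for a constant $C_2$. Let $p_\sigma(\cdot|B)$ be the density of $\tilde DB+\xi$ for $\tilde D\sim\tilde g_\sigma$. The last probability in (5) is then at most

$$e^{(b+\tau^2/2)n}\int_{\|v\|_\infty\le e^{C_2n}}\prod_ip_{\sigma_i}(v_i|B_i)\,dv.$$

The density of $(\tilde DB+\xi)/(1+|B|)$ is supported in $[-1,1]$. It is a convolution in which one factor is $\tilde g_\sigma$ or $\psi$, rescaled by a number of modulus between $\frac12$ and $1$. These densities are therefore bounded and equicontinuous, uniformly in $B$. In particular,

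$$p_\sigma(v|B)\le C_3/(1+|B|).\tag{6}$$

For a cell $m$, put $k_\sigma(m|B)=|m|\sup_{v\in m}p_\sigma(v|B)$. Cells that meet the support have length at most $4\zeta(1+|B|)$. By equicontinuity, we can fix $\zeta\le\tau$ so that $\sum_mk_\sigma(m|B)\le e^{b/2}$ for all $\sigma$ and $B$.

Consider words $z=((\sigma_i,m_i))_{i\le n}$ whose cells meet $[-e^{C_2n},e^{C_2n}]$. They use $O(n)$ letters, so they have at most $C_4^n$ types. Define

$$Z=\sum_z\mathbb E_v\,\mathbb E_G\Big[1_{\mathcal G}\prod_ir(\sigma_i|A_i)\,k_{\sigma_i}(m_i|B_i)\Big],$$

where $v$ is uniform in $m_1\times\dots\times m_n$. From (3), (4) and (5),

$$\mathbb E[N1_{\mathcal G}]\le2e^{-bn}+e^{(2b+\tau^2/2)n}Z.$$

Since $2b\le\tau^2/4$, it remains to show that $Z\le3e^{-\tau^2n}$.

If we drop $1_{\mathcal G}$, the expectation over $G$ factorizes as $\prod_iq_{z,v}(\sigma_i,m_i)$, where

$$q_{z,v}(\sigma,m)=\mathbb E\big[r(\sigma|A)\,k_\sigma(m|B)\big]$$

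and $(A,B)$ comes from one random row. The measure $q_{z,v}$ has mass at most $e^b\le2$. It dominates the law of $(\sigma',\mathrm{cell}(v'))$ for the successor of a uniformly chosen pair $(\sigma_i,v_i)$. By Lemma 4.3, its normalization has distance at least $\tau-b\ge7\tau/8$ from the type of $z$. These bounds are uniform in $v$, so Lemma 4.1 also applies after taking a supremum over $v$.

**Step 4: Narrow words.** Call $z$ *narrow* if some interval of length $L$ contains all but at most $2\varepsilon n$ of the levels $\ell_1,\dots,\ell_n$ of its cells. Otherwise call it *wide*. The constant $L$ is chosen at the end of the proof.

The interval and the letter counts inside it can be chosen in polynomially many ways. The other letters form a multiset of size at most $2\varepsilon n$ from an alphabet of size $O(n)$. We can therefore fix $\varepsilon$, independently of $L$, so that there are at most $e^{bn}$ narrow types. This also fixes $\varepsilon'$ and $\mathcal G$. By Lemma 4.1, narrow words contribute at most

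$$e^{2bn}e^{-2(7\tau/8)^2n}\le e^{-\tau^2n}$$

to $Z$.

**Step 5: Wide words.** Let $\alpha>0$ be small and put $R=2\log(1/\alpha)$. We assume $R\ge1+\log d$ and $\alpha\le1/3$. Say that row $i$ *collapses* if some parent of $i$ has level greater than $\ell_i+R$. We claim that every nonzero contribution of a wide word to $Z$ has at least $\varepsilon'n$ collapsing rows, provided that $L$ is large in terms of $R$ and $\varepsilon'$.

The $\lceil\varepsilon n\rceil$-th smallest and the $\lceil\varepsilon n\rceil$-th largest level differ by more than $L$. So between them there is an interval $[t-R,t+R]$ containing at most $\varepsilon'n$ of the levels. Put $T=\{i:\ell_i>t\}$. On $\mathcal G$, at least $\varepsilon'n$ members of $T\,\triangle\,\mathrm{Ch}(T)$ have levels outside this interval.

If $i\in T\setminus\mathrm{Ch}(T)$ and $k_{\sigma_i}(m_i|B_i)\ne0$, then $e^{\ell_i}\le2+|B_i|\le de^{t+1}$, so $\ell_i$ lies inside the interval. The members outside it therefore belong to $\mathrm{Ch}(T)\setminus T$, and they collapse. This proves the claim.

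Fix $\theta\in(0,1)$ with $3C_4\theta^{\varepsilon'}\le e^{-1}$, and put $\theta_1=\theta/(4d)$. Call $v$ *clustered* if there is a real $u$ such that more than $\theta_1n$ indices $j$ satisfy $|v_j-u|\le\alpha|v_j|$.

*Unclustered vectors.* For a random row, let $y=\max_k|v_{\pi_k}|$. The event $|B|\le\alpha y$ requires $|B|\le\alpha|v_{\pi_k}|$ for some $k$. Conditioning on the signs and on the other parents shows that $\mathbb P(|B|\le\alpha y)\le d\theta_1=\theta/4$.

In a collapsing row we have $y\ge1$, and the row's own cell lies in $[-6\alpha^2y,6\alpha^2y]$. If $|B|>\alpha y$, then by (6) these cells have total $k_\sigma$-mass at most $12C_3\alpha$. Hence the part $q^{\rm col}$ of $q_{z,v}$ that comes from collapses has mass at most $\theta/2+24C_3\alpha$. This is at most $\theta$ for small $\alpha$.

Give each collapsing row the extra weight $1/\theta$, and compensate by the factor $\theta^{\varepsilon'n}$. The measure $q_{z,v}+q^{\rm col}/\theta$ has mass at most $3$. By Lemma 4.1, wide words with unclustered vectors contribute at most $\theta^{\varepsilon'n}(3C_4)^n\le e^{-n}$.

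*Clustered vectors.* Two indices $j,j_0$ of a cluster satisfy $|v_j-v_{j_0}|\le3\alpha|v_j|$. We have $|m_j|\ge(\zeta/3)\sup_{u\in m_j}|u|$. So, given $v_{j_0}$, this event has probability at most $18\alpha/\zeta$. A union bound over clusters shows that, for every word, $v$ is clustered with probability at most $2^n(18\alpha/\zeta)^{\theta_1n-1}$. By Lemma 4.1, the total contribution is at most $(2C_4)^n$ times this bound. For small $\alpha$ it is at most $e^{-n}$.

Fix such an $\alpha$, and then fix $L$. We obtain $Z\le e^{-\tau^2n}+2e^{-n}$, which completes the proof. ∎

### 4.3 Eigenvalues

**Theorem 4.5 (Instability).** Let the semantics be regular and let $d$ be supercritical. For every open set $\Omega\subseteq\mathbb C$ containing the ray $(1,\infty)$, there is a $b'>0$ such that, with high probability, $J$ has at least $b'n$ eigenvalues in $\Omega$ at every fixed point on $\mathbf A(n,d)$. In particular, this applies to $\Omega=\{\operatorname{Re}\lambda>1\}$.

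*Proof.* In expectation, at most $2d^k$ claims lie on cycles of length at most $k$. Each claim is the end of exactly $d^k$ walks of length $k$ among the claims. By Markov's inequality, with high probability there are at most $\sqrt n\,2^kd^{2k}$ closed walks of length $k$, simultaneously for all $k\ge1$. Since $0\le D_i\le1$, this number bounds $|\operatorname{tr}J^k|$ at every fixed point. All eigenvalues have modulus at most $d$.

Suppose that the theorem fails. Then there is a sequence of matrices $J$ of growing size $n$ that satisfy these bounds, have $|\Delta|>e^{bn}$ and have only $o(n)$ eigenvalues in $\Omega$. Along a subsequence, their eigenvalue distributions converge to a law $\nu$ with $\nu(\Omega)=0$ and $\int\lambda^k\,d\nu=0$ for all $k\ge1$.

Consider the subharmonic function $U(z)=\int\log|z-\lambda|\,d\nu(\lambda)$. Expanding the logarithm gives $U(z)=\log|z|$ for $|z|>d$. The function $U$ is harmonic on $\Omega$ and hence real-analytic along the ray. So $U(z)=\log z$ for all $z>1$.

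The value of a subharmonic function at the endpoint of a segment equals its upper limit along the segment [22, Theorem 3.8.3]. Thus $U(1)=0$. Since $\log|1-\lambda|$ is upper semicontinuous, $\limsup\frac1n\log|\Delta|\le U(1)=0$. This is a contradiction. ∎

The freedom to choose $\Omega$ lets us treat update rules with memory. Consider

$$s^{k+1}=\sum_{j=0}^{m-1}\big(\alpha_js^{k-j}+\beta_jf_S(s^{k-j})\big)$$

with real coefficients. Put $P(z)=z^m-\sum_j\alpha_jz^{m-1-j}$ and $P_1(z)=\sum_j\beta_jz^{m-1-j}$. We call this a *linear multistep rule* if $P(1)=P_1(1)$ and all roots of $P$ lie in the open unit disc. These conditions say that an isolated argument converges to its weight from every starting value.

**Corollary 4.6.** Under the assumptions of Theorem 4.5, fix a linear multistep rule. With high probability, its linearization at every fixed point has an eigenvalue of modulus greater than $1$.

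*Proof.* If $\lambda$ is an eigenvalue of $J$ and $P(z)=\lambda P_1(z)$, then $z$ is an eigenvalue of the linearization. The set $\Omega=\{P(z)/P_1(z):|z|>1,\ P_1(z)\ne0\}$ is open. It contains $(1,\infty)$ because $P_1/P$ runs continuously from $1$ to $0$ along $[1,\infty)$. Apply Theorem 4.5. ∎

## 5 Divergence of Discrete and Continuous Models

Instability alone does not imply divergence. A semantics prescribes its starting point, and this point could lie on the stable set of an unstable fixed point. The evidence chains allow us to exclude this.

Let $x^k$ and $y^k$ be the strength vectors of the claims and of the evidence, and put $h^k=Gx^k+y^k$. Since $y^{k+1}=(1-\delta)y^k+\delta c$, the aggregates follow the autonomous system

$$h^{k+1}=F(h^k):=(1-\delta)h^k+\delta\big(c+G\varphi(w,h^k)\big).\tag{7}$$

In the continuous model, we similarly have $\dot h=c+G\varphi(w,h)-h$, and we let $F$ be the time-one map. The starting point $h^0=Gw+(w_{e_i})_i$ can be varied while $w$ and $c$ stay fixed.

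For $\delta=1$, the map $F$ is typically singular everywhere, so we need a substitute for invertibility. Say that $F$ has *stable ranges* if there is an $m\ge0$ such that, for almost every $h^0$ and all $k\ge m$, the derivatives $(F^k)'(h^0)$ and $(F^m)'(h^{k-m})$ have the same range.

**Lemma 5.1.** Let $F:\mathbb R^n\to\mathbb R^n$ be $C^1$ with stable ranges. The points whose orbit converges to a fixed point at which $F'$ has spectral radius greater than $1$ form a null set.

*Proof.* At such a fixed point, write vectors as $(u,s)$, where $u$ belongs to the eigenvalues of modulus greater than $1$ and $s$ to the others. In adapted norms, the derivative expands $u$ by at least $\lambda_1$ and $s$ by at most $\lambda_2$, where $\lambda_1>\lambda_2>1$.

Choose a small open ball $U$ around the fixed point. Every average of derivatives over $U$ maps a nonzero vector with $|u|\ge|s|$ to a vector with $|u'|>|s'|$ and $|u'|\ge\lambda_2|u|$. Consequently, if the orbits of two points both stay in $U$, their difference satisfies $|u|\le|s|$.

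Let $Y$ be the set of points whose orbit stays in $U$ from time $k_0$ on. If $Y$ has positive measure, take a density point $h^0\in Y$ at which the range condition holds, and let $k=k_0+m$. Every direction is a limit of directions from $h^0$ to points of $Y$. So the range of $(F^k)'(h^0)$ lies in $\{|u|\le|s|\}$. But $(F^m)'(h^{k_0})$ maps a nonzero vector $(u,0)$ outside this set, which is a contradiction. Countably many pairs $(U,k_0)$ cover all cases. ∎

**Lemma 5.2.** Fix $G$, $w\in(0,1)^n$, and either a step size $\delta\in(0,1]$ or the continuous model. For almost every $c$, the map $F$ has stable ranges.

*Proof.* The time-one map is a diffeomorphism, so $m=0$ works.

Let $\delta<1$. Then $\det F'=\det((1-\delta)\mathrm{Id}+\delta GD)$ is a nonzero polynomial in the slopes $D_i$. Each $D_i$ is a function of $h_i$ that takes every value at most countably often. Hence $F'$ is invertible almost everywhere, and preimages of null sets are null. Again $m=0$ works.

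Now let $\delta=1$, so that $(F^k)'(h^0)=GD^{(k-1)}\cdots GD^{(0)}$ with diagonal matrices $D^{(t)}$. Let $I$ be a largest index set such that the principal submatrix $G_{I,I}$ is nonsingular, allowing $I=\emptyset$. We show that every product of $m=2^n$ such factors has rank at most $|I|$, and that $(F^k)'(h^0)$ has rank at least $|I|$ for almost all $(c,h^0)$. This suffices because the range of $(F^k)'(h^0)$ is contained in that of $(F^m)'(h^{k-m})$.

*Upper bound* (compare [17]). Suppose that the product has rank $r$. By the Cauchy–Binet formula, there are sets $I_0,\dots,I_m$ of size $r$ with $\det G_{I_{t+1},I_t}\ne0$. Two of them coincide, which gives a cycle of such sets.

The columns $I_t$ of $G$, together with the columns of $\mathrm{Id}$ outside $I_{t+1}$, form a basis of the column matroid of $[G\mid\mathrm{Id}]$. The average of their incidence vectors around the cycle has the form $(p,\mathbf 1-p)$ with $\sum_ip_i=r$. This point also lies in the base polytope of the partition matroid that picks one of the two copies of each index.

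By Edmonds' theorem [10], the intersection of two matroid base polytopes is the convex hull of the common bases. Here the common bases correspond to the nonsingular principal submatrices of $G$. One of them has size at least $r$, so $r\le|I|$.

*Lower bound.* Prescribe a branch $\varphi^\pm$ for each claim and each time $t<k$, and run (7) with these branches. The $I\times I$ minor of the derivative is then analytic in $(c,h^0)\in\mathbb R^{2n}$.

Put $c_i=h_i^0=d+1$ for $i\in I$, and let $c_i=h^0_i\to+\infty$ for $i\notin I$. We always have $|h_i^t-c_i|\le d$. So the slopes in $I$ stay bounded and bounded away from $0$, and the other slopes tend to $0$. Along a subsequence, the minor tends to $\prod_t\det(G_{I,I}D^{(t)}_{I,I})\ne0$. It is therefore nonzero almost everywhere. There are only countably many choices of $k$ and of the branches. ∎

**Theorem 5.3 (Divergence).** Let the semantics be regular and let $d$ be supercritical, which holds for all sufficiently large $d$. Fix a step size $\delta\in(0,1]$ or the continuous model. With high probability, the strength values on $\mathbf A(n,d)$, started at the initial weights, do not converge.

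*Proof.* If the strength values converge, then $h^k$ converges to a solution of (1). By Theorem 4.5, with high probability $GD$ has an eigenvalue $\lambda$ with $\operatorname{Re}\lambda>1$ at every solution. Then $F'$ has the eigenvalue $1+\delta(\lambda-1)$, or $e^{\lambda-1}$ in the continuous model. Both have modulus greater than $1$.

The map $(w_{e_i},w_{o_i})\mapsto(w_{e_i},c_i)$ has a nonzero Jacobian almost everywhere. So, given $G$, the triple $(w,c,h^0)$ has a density. By Lemmas 5.1 and 5.2 and Fubini's theorem, convergence to such a solution has probability zero. ∎

## 6 Divergence and Conservativeness

The contraction principle guarantees convergence of QE($\kappa$) on all BAGs of indegree less than $\kappa/2$ [20]. We now evaluate our criterion for large $\kappa$.

Let $\varphi_1$ be the influence function of QE(1), so that QE($\kappa$) uses $\varphi_1(w,a/\kappa)$. Let $Z$ be standard normal, and for $s\ge0$ put $Y=s^2Z^2/(1+s^2Z^2)$. Define

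$$M(s)=\mathbb E\,\varphi_1(W,sZ)^2=\mathbb E\Big[\frac13-\frac Y6+\frac{Y^2}3\Big],\qquad t(s)=\frac{s^2}{M(s)},$$

$$\Gamma(s)=t(s)\,\mathbb E\big[(\partial_a\varphi_1)(W,sZ)^2\big]=\frac{s}{3\sqrt{2\pi}\,M(s)}\int_{\mathbb R}\frac{4a^2\,e^{-a^2/(2s^2)}}{(1+a^2)^4}\,da.$$

We have $\frac5{16}\le M\le\frac12$ and $|sM'(s)|=\frac13|\mathbb E[(4Y-1)Y(1-Y)]|\le\frac14$. Hence

$$\Big|\frac{d\log M}{d\log s}\Big|\le\frac45.\tag{8}$$

It follows that both $t(s)$ and $\Gamma(s)$ increase strictly from $0$ to $\infty$. Let $s^*$ be the solution of $\Gamma(s)=1$ and put $t^*=t(s^*)$. Numerically, $s^*\approx4.17$ and $t^*\approx41$.

**Proposition 6.1.**

1. For every $t>t^*$ there is a $\kappa_0$ such that, for all $\kappa\ge\kappa_0$, every $d\ge t\kappa^2$ is supercritical for QE($\kappa$).
2. If $0<t<t^*$ and $d=\lfloor t\kappa^2\rfloor$, then the discrete model of QE($\kappa$) on $\mathbf A(n,d)$ satisfies
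$$\lim_{k\to\infty}\lim_{\kappa\to\infty}\lim_{n\to\infty}\mathbb E\,\frac1n\sum_i(x_i^{k+1}-x_i^k)^2=0.$$

*Proof.* 1. Take any sequence with $\kappa\to\infty$ and $d\ge t\kappa^2$, together with profiles $\mu$ and points $x\in[0,1]$. We may assume that $d/\kappa^2\to t'\in[t,\infty]$ and that the second moment of $\mu$ tends to some $q$. It suffices to show that $\liminf(K1)(x)>1$. We have $q\ge1/6$, because $H\ge0$ with probability at least $1/2$, and then $\varphi(W,H)\ge W$.

Suppose that $t'<\infty$. By the central limit theorem, $H/\kappa$ and $H_x/\kappa$ converge in law to $sZ$ with $s^2=t'q$. The profile equation gives $q=M(s)$, so $t'=t(s)$ and $s>s^*$. Therefore $(K1)(x)\to\Gamma(s)>1$.

Suppose that $t'=\infty$. Split off $\lceil\kappa^2\rceil$ of the terms $S_kX_k$ with $k\ge2$. Their sum, divided by $\kappa$, converges in law to $\sqrt q\,Z$. By (2), the sum of the remaining terms with $k\ge2$ lies in $[-2\kappa,2\kappa]$ with probability at least $\kappa/(9\sqrt d)$. Conditionally on this event, $\mathbb E\,\varphi_a(W,H_x)^2$ is at least a positive constant times $\kappa^{-2}$. So $(K1)(x)$ is at least a positive constant times $\sqrt d/\kappa$, which tends to infinity.

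2. This is the mean-field calculation of [15], applied to our model. As $n\to\infty$, the first $k+1$ generations of ancestors of a claim form a tree with high probability. Let $q_k$ and $r_k$ be the limits of $\mathbb E(x_1^k)^2$ and $\mathbb E(x_1^{k+1}-x_1^k)^2$, first in $n$ and then in $\kappa$. By induction and the central limit theorem, these limits exist and satisfy

$$q_{k+1}=M(\sqrt{tq_k}),\qquad r_k=\mathbb E\big(\varphi_1(W,Z_k)-\varphi_1(W,Z_{k-1})\big)^2.$$

Here $(Z_{k-1},Z_k)$ is a centred Gaussian pair with variances $tq_{k-1}$ and $tq_k$, and $\mathbb E(Z_k-Z_{k-1})^2=tr_{k-1}$.

By (8), the recursion for $\log q_k$ is a contraction. So $tq_k\to s^2$, where $t(s)=t$. For two centred, jointly Gaussian variables of variance $s^2$ and correlation $\varrho$, the Hermite expansion and $1-\varrho^j\le j(1-\varrho)$ show that $\varphi_1(W,\cdot)$ multiplies their mean squared difference by at most $\Gamma(s)/t$. Since $\varphi_1$ is Lipschitz, $r_k\le\Gamma(s)r_{k-1}+o(1)$. As $\Gamma(s)<1$, we get $r_k\to0$. ∎

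Thus, for large $\kappa$, avoiding divergence on random debates requires $\kappa\ge(1-o(1))\sqrt{d/t^*}$, with or without continuization. At this level of conservativeness, a single attacker of full strength lowers a weight by at most about $41/d$.

## 7 Related Work

Mossakowski and Neuhaus [16] introduced modular semantics and constructed graphs on which discrete sum-based semantics diverge. Potyka [18, 19, 20] introduced continuous models, showed that they repair examples of this kind, and left their general convergence open. Later work obtained further sufficient conditions for convergence [3] or changed the semantics so that it always converges [25]. We are not aware of published divergence results for continuous modular semantics or for random BAGs.

In aggregate coordinates, our continuous model is a recurrent neural network. For dense networks with Gaussian couplings, Sompolinsky, Crisanti and Sommers [23] derived a transition to chaos by mean-field methods, and [15] treats discrete time. The condition $\gamma>1$ is a sparse analogue of their criterion. Equilibria of random networks have been counted with the Kac–Rice formula [13, 24, 27]. In particular, the calculation in [13] indicates that all fixed points are unstable in the chaotic phase. For homogeneous Gaussian vector fields, this phenomenon is called absolute instability in [5]. The Gaussian random matrix calculations of [5, 13, 24] do not apply to our setting, which has bounded indegree and couplings $\pm1$. For sparse matrices, lower bounds on determinants are delicate even when the entries are independent [12].

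Several of our tools are classical. Profiles solve a recursive distributional equation in the sense of [2], and Proposition 3.3 is a signed, multi-type relative of the results on the smoothing transform in [9]. Step 2 of Theorem 4.4 uses the idea of fractional moments from [1]. The sublevel estimate in Lemma 2.3 can be found in [7], and the Krein–Rutman theorem in [11]. Lemma 5.1 adapts the usual cone argument for stable manifolds [6], used in [14] to show that gradient descent avoids saddles, to singular maps.

## 8 Discussion and Future Work

On random debates of sufficiently large fixed indegree, continuization does not make regular sum-based semantics converge. The cause lies in the fixed-point equations, all of whose solutions are unstable under every step size and every fixed linear multistep rule. For the quadratic energy model, conservativeness must therefore grow with the indegree even in continuous time.

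Our results have three main limitations. First, they are asymptotic, and the proofs give no useful bound on the number of claims at which divergence appears. Second, Proposition 6.1(2) is weaker than convergence, and we do not know whether the strength values converge exactly for all $t<t^*$. Third, we use the evidence chains twice, to give the inputs $c$ a density and to make the starting point generic. We expect divergence without them, but have not proved it.

It would also be interesting to study unequal shares of attacks and supports. When attacks dominate, the discrete model can oscillate as a whole, and continuization may then enlarge the region of convergence. Finally, the scale $\sqrt d$ in Section 6 suggests normalizing the sum by the square root of the indegree. This is much less conservative than the normalization that the contraction principle requires.
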